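# Uncomputability of Maximum Expected Utility in Gaussian Influence Diagrams and Its Inequivalence to Maximum a Posteriori Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** For discrete variables, maximum a posteriori inference in Bayesian networks (MAP) and maximum expected utility computation in influence diagrams (MEU) reduce to each other with little overhead. We show that this equivalence fails for linear Gaussian models with quadratic utilities. There MAP takes polynomial time, while no algorithm approximates MEU within any fixed additive error, whatever its running time. This holds on a single fixed graph with scalar variables, so that only the rational coefficients vary. In the language of control, finite-horizon decentralized linear-quadratic-Gaussian control is undecidable with a constant number of decisions. The proof simulates entangled players in a classical decision problem and applies the theorem MIP\* = RE.

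**Keywords:** Gaussian influence diagrams, maximum expected utility, maximum a posteriori inference, decentralized control, undecidability.

## 1 Introduction

The MAP problem asks for the most probable values of some variables of a Bayesian network given evidence. The MEU problem asks for the best expected utility that a set of decision rules can achieve in an influence diagram. For discrete models with boundedly many parents per decision, Mauá [14] gave polynomial-time reductions in both directions that raise the treewidth by at most five. His reductions allow decisions that forget what earlier decisions knew. Thus an inference algorithm can also plan for a team, or for an agent with limited memory.

The standard continuous models have linear dependences, Gaussian noise and quadratic utilities. With perfect recall, both problems are then solved by linear algebra [20]. Without it, Witsenhausen [22] showed that nonlinear decision rules can beat all linear ones. One might still expect that planning reduces to inference at some price, for instance by discretizing finely enough and then applying the reduction of [14].

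In this work we prove that no price suffices. *There is a fixed graph on which approximating the MEU of a Gaussian influence diagram is as hard as the halting problem* (Theorem 3). The variables are scalars, the utility is concave, and every decision has its own quadratic cost. Hence Gaussian MEU has no computable reduction to MAP, whether discrete or Gaussian.

We first collect facts about Gaussian variables and nonlocal games (Sec. 2), and define the two problems (Secs. 3 and 4). We then simulate any nonlocal game by a diagram with six decisions and one tabulated cost (Sec. 5). Four of the decisions make tiny changes to Gaussian variables, and these changes act as the measurements of entangled players. Next we show that a table of any size can be replaced by a constant number of Gaussian variables, decisions and quadratic costs (Sec. 6). We close with the limitations of the construction (Sec. 7).

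## 2 Some Useful Facts about Gaussian Variables and Nonlocal Games

We write $\Phi$ for the standard Gaussian distribution function and set $\mathrm{sign}(0)=1$. Matrices carry the Frobenius norm unless we write $\|\cdot\|_{\rm op}$.

The first lemma is classical. Part (a) follows from Mehler's formula [8]. Part (b) compares the Gaussian rate-distortion function with the Gaussian channel capacity [5], and was applied to teams in [1].

**Lemma 1.** *(a) Let $T,T'$ be jointly Gaussian and standard, with correlation $\rho$. Let $u(T)$ be square integrable, possibly complex, with coefficients $u_0,u_1,\dots$ in the orthonormal Hermite basis. For every Borel function $u'$,*
$$E|u(T)-u'(T')|^2\ \ge\ \sum_{i\ge1}(1-\rho^{2i})|u_i|^2\ \ge\ (1-\rho^2)\,\mathrm{Var}\,u(T).$$
*(b) Let $Z,N$ be independent standard Gaussians, and let $U$ be a function of $Z$ with variance $v$. Every estimate of $Z$ from $U+N$ has mean squared error at least $1/(1+v)$.*

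A *nonlocal game* has questions $q,r\in\{1,\dots,m\}$, answers $a,b\in\{1,\dots,k\}$, a rational distribution on pairs $(q,r)$, and a set of accepted tuples $(q,r,a,b)$. We may assume $m,k\ge2$. Let $w_{qrab}$ be the probability of $(q,r)$ if the tuple is accepted, and zero otherwise. Then $\sum w_{qrab}\le k^2$. The *entangled value* is
$$\mathrm{val}^*=\sup\sum_{q,r,a,b}w_{qrab}\,\|(A^q_a\otimes B^r_b)\psi\|^2 .\tag{1}$$
The supremum is over dimensions $d$, unit vectors $\psi\in\mathbb C^d\otimes\mathbb C^d$, and orthogonal projections with $\sum_aA^q_a=\sum_bB^r_b=I$. The following is the only deep result that we use.

**Theorem 1 (Ji, Natarajan, Vidick, Wright and Yuen [9]).** *There is an algorithm that maps each Turing machine to a nonlocal game such that $\mathrm{val}^*=1$ if the machine halts on the empty input, and $\mathrm{val}^*\le1/2$ otherwise.*

We need two standard reformulations of (1). See [16] for the first.

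**Lemma 2.** *(a) The value $\mathrm{val}^*$ is approached by sums $\sum w_{qrab}\|A^q_a\Psi B^r_b\|^2$, where $\Psi$ is a real $d\times d$ matrix of norm one and $A^q_a,B^r_b$ are real orthogonal projections with $\sum_aA^q_a=\sum_bB^r_b=I$.*

*(b) Let $A^q_a,B^r_b$ be operators on a Hilbert space $\mathcal H$ with $\sum_a\|A^q_af\|^2\le\|f\|^2$ and $\sum_b\|B^r_bf\|^2\le\|f\|^2$ for all $q,r,f$. For every $\psi\in\mathcal H\otimes\mathcal H$, the sum in (1) is at most $\mathrm{val}^*\|\psi\|^2$.*

*Proof.* (a) Writing $\psi$ as a matrix $\Psi$ gives $\|(A\otimes B)\psi\|=\|A\Psi B^T\|$, and $B^T$ is again a projection. Replace each complex entry of $A,\Psi,B^T$ by its real $2\times2$ matrix, and divide $\Psi$ by $\sqrt2$.

(b) By continuity, assume $\psi\in\mathcal H_0\otimes\mathcal H_0$ with $\mathcal H_0$ finite-dimensional. The compressions of the operators $(A^q_a)^*A^q_a$ to $\mathcal H_0$ are positive and sum to at most $I$. Enlarge one of them so that they sum to $I$, and do the same for $B$. This cannot decrease the sum in (1). Naimark's dilation then turns the operators into projections. □

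The next lemma imitates orthogonal matrices by permutations. It is a finite form of the Gaussian construction of ergodic theory [10]. Let $\mathbb T^n=(\mathbb R/\mathbb Z)^n$, and let $\theta,\theta'$ be independent and uniform on $\mathbb T^n$.

**Lemma 3.** *For every $d$ and $\varepsilon>0$ there are $n$ and a continuous map $g:\mathbb T^n\to\mathbb R^d$ with the following properties.*

1. *For every real matrix $\Psi$, the variable $g(\theta)^T\Psi g(\theta')$ has second moment $\|\Psi\|^2$ and fourth moment at most $9\|\Psi\|^4$.*
2. *For every orthogonal matrix $R$, some permutation $\Pi$ of the coordinates of $\mathbb T^n$ satisfies $\|E[g(\Pi\theta)g(\theta)^T]-R\|_{\rm op}\le\varepsilon$.*

*Proof.* Empirical measures of standard Gaussian samples in $\mathbb R^d$ converge to the Gaussian measure in the quadratic Wasserstein distance [21], and their second moment matrices converge to $I$. After a linear correction we obtain points $\xi_1,\dots,\xi_n$ with $\frac1n\sum\xi_j\xi_j^T=I$ whose empirical measure is within $\varepsilon/2$ of the Gaussian measure. Put
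$$g(\theta)=\sqrt{2/n}\,\sum_j\xi_j\cos(2\pi\theta_j).$$
The variables $\sqrt2\cos(2\pi\theta_j)$ are independent and symmetric, with second moment $1$ and fourth moment $3/2$. So $v^Tg(\theta)$ has second moment $|v|^2$ and fourth moment at most $3|v|^4$. Apply this first with $v=\Psi g(\theta')$, and then to the rows of $\Psi$. Minkowski's inequality gives $E|\Psi g(\theta')|^4\le3\|\Psi\|^4$, and property 1 follows.

The Gaussian measure is invariant under $R$, so the empirical measures of $(\xi_j)$ and $(R\xi_j)$ are within $\varepsilon$ of each other. By Birkhoff's theorem an optimal coupling is a permutation $p$, that is, $\frac1n\sum|\xi_{p(j)}-R\xi_j|^2\le\varepsilon^2$. Set $(\Pi\theta)_{p(j)}=\theta_j$. Then
$$E[g(\Pi\theta)g(\theta)^T]-R=\frac1n\sum_j(\xi_{p(j)}-R\xi_j)\xi_j^T,$$
and property 2 follows from the Cauchy–Schwarz inequality. □

## 3 Gaussian Networks and the MAP Problem

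A *Gaussian network* is a directed acyclic graph (DAG) over real variables, each of which satisfies
$$C=\sum_{X\in\mathrm{pa}(C)}b_{CX}X+s_CN_C.\tag{2}$$
Here $\mathrm{pa}(C)$ is the set of parents of $C$, the coefficients are rational, and the noises $N_C$ are independent standard Gaussians. Coefficients may vanish. In particular, deterministic variables are allowed, as in [20]. By a *root* we mean a parentless variable with $s_C=1$.

Given evidence on some variables, the posterior distribution of any others is Gaussian, possibly on an affine subspace. The MAP problem asks for its mode, which is the conditional mean. This is found in polynomial time by computing the covariance matrix and solving a linear system.

## 4 Gaussian Influence Diagrams and the MEU Problem

A *Gaussian influence diagram* $\mathcal I$, or Gaussian diagram, is a DAG over chance, decision and value variables. Chance variables satisfy (2) and may have decisions as parents. Decisions take real values. A value variable has no children and carries a *cost*, which is a positive semidefinite rational quadratic form in its parents. The utility is minus the total cost. A decision $D$ is *charged* if the total cost includes a term $\nu D^2$ with $\nu>0$.

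A *policy* for $D$ is a Borel function of $\mathrm{pa}(D)$, and a *strategy* assigns a policy to each decision. As in limited memory diagrams [11], a decision observes its parents and nothing else. The cost of a strategy is the expected total cost, and $\mathrm{opt}(\mathcal I)$ is its infimum over strategies. The MEU problem asks for
$$\mathsf{MEU}(\mathcal I)=-\mathrm{opt}(\mathcal I).$$
This is a finite-horizon decentralized linear-quadratic-Gaussian (LQG) control problem. It contains MAP: a decision $D$ that observes the evidence variables and pays $(D-M)^2$ does best by choosing the conditional mean of $M$.

Linear policies are optimal under perfect recall [20] and, more generally, under partially nested information [7]. They can be suboptimal with only two decisions [22], although that example can now be solved to any tolerance (see the account in [24]). Quantized policies are asymptotically optimal for broad classes of teams [19]. Witsenhausen's problem with arbitrary discrete distributions in place of Gaussians is NP-complete [18] and hard to approximate [17]. Discrete decentralized control over a finite horizon is NEXP-complete [3], while discrete diagrams of bounded treewidth and cardinality have a fully polynomial-time approximation scheme [15].

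The closest undecidability results that we know of concern planning over an infinite horizon [13], exact solvability of network coding over unspecified alphabets [12], and the capacity of Gaussian networks, which is a limit over block lengths [23]. The method of Theorem 1 was transferred to problems about permutations in [4]. We know of no earlier undecidability result for finite-horizon LQG problems.

The MEU can at least be approached from below. Call a strategy *simple* if its policies are built from rational affine functions by finitely many maxima and minima.

**Lemma 4.** *If every decision is charged, then $\mathrm{opt}(\mathcal I)$ is the infimum of the costs of simple strategies. Each of these costs can be computed to any precision.*

*Proof.* Under a strategy of finite cost all variables are square integrable. Simple policies are Lipschitz, and they are dense in $L^2$ of every Borel probability measure. Replace the policies by simple ones in reverse topological order. When the policy of $D$ is replaced, all later policies are already Lipschitz, so every variable changes by at most a constant times the change in $D$. Each step can therefore change the cost arbitrarily little. Finally, the cost of a simple strategy is the Gaussian integral of a quadratic form in explicit Lipschitz functions. It is computable by truncation and quadrature. □

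## 5 Reducing Nonlocal Games To Tabular Diagrams

An *extended diagram* is a Gaussian diagram with two additions. The first is a list $\mathbf P$ of *outputs*. These are decisions with prescribed bounded ranges, whose parents belong to the Gaussian diagram. The second is an extra cost $\Gamma(\mathbf G,\mathbf P)$, where $\mathbf G$ lists the roots. Outputs affect nothing but $\Gamma$. Strategies, costs and $\mathrm{opt}$ are defined as before.

For an integer $n\ge2$, the *cell* of a root $G$ is $\lfloor n\Phi(G)\rfloor$. It is uniform on $\{0,\dots,n-1\}$ and independent of the fractional part of $n\Phi(G)$. The two together determine $G$. An extended diagram is *tabular* if the outputs have finite ranges and $\Gamma$ is a rational table indexed by the outputs and the cells of the roots. Each root has its own $n$.

Consider a nonlocal game, and set
$$K=640k^2,\qquad L=4m^2k^2K^2,\qquad \delta_0=1/(192L^2),\qquad \Lambda=L/\delta_0^2.$$
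Build a tabular diagram $\mathcal T$ as follows.

1. Add roots $G_q,G_r,G_\sigma,G_\tau,G_{ab}$. Their cells encode, respectively, uniform questions $q$ and $r$, uniform sign vectors $\sigma$ and $\tau$ in $\{\pm1\}^k$, and a uniform pair of answers $(a,b)$.
2. Add roots $X,X',Y,Y'$.
3. Add a decision $D_1$ with parents $X',G_q,G_\sigma$, and the variable $X_1=X+D_1$. Add a decision $D_2$ with parents $X_1,G_q,G_\sigma$, and the variable $X_2=X'+D_2$.
4. Add a decision $D_3$ with parents $Y',G_r,G_\tau$, and the variable $Y_1=Y+D_3$. Add a decision $D_4$ with parents $Y_1,G_r,G_\tau$, and the variable $Y_2=Y'+D_4$.
5. Add an output $F$ with parents $X,Y$, and an output $H$ with parents $X_2,Y_2,G_q,G_r,G_{ab}$. Both range over the multiples of $1/K$ in $[-K,K]$.
6. Let the total cost be $\Lambda\sum_iD_i^2+\Gamma$, where
$$\Gamma=\tfrac12F^2+m^2k^2w_{qrab}\,\big(H^2-2\sigma_a\tau_bFH\big).\tag{3}$$

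*Remark 1.* The graph of $\mathcal T$ does not depend on the game.

*Remark 2.* The output $H$ is rewarded for predicting $\sigma_a\tau_bF$. Small decisions $D_i$ reveal almost nothing about $\sigma$ and $\tau$, but they can rearrange the low-order digits of the variables. The next two lemmas show that such rearrangements behave like quantum measurements.

**Lemma 5.** *If $\mathrm{val}^*\le1/2$, then $\mathrm{opt}(\mathcal T)\ge-1/8$.*

*Proof.* Fix a strategy and let $\delta^2=E\sum_iD_i^2$. Since $|\Gamma|\le L$, the cost is nonnegative if $\delta>\delta_0$. So assume $\delta\le\delta_0$.

Condition on the fractional parts of the five roots of step 1. These roots become functions of their cells, which remain independent and uniform. Let $\omega=(X,X',Y,Y')$, with standard Gaussian density $\gamma$ on $\mathbb R^4$.

For fixed $q$ and $\sigma$, the map $S_{q\sigma}:(X,X')\mapsto(X_1,X_2)$ is a composition of two maps, each adding to one coordinate a Borel function of the other. It is therefore a Borel bijection of $\mathbb R^2$ that preserves Lebesgue measure. Hence $U_{q\sigma}f=f\circ S_{q\sigma}^{-1}$ is unitary on $\mathcal H=L^2(\mathbb R^2)$. Define $S'_{r\tau}$ and $U'_{r\tau}$ in the same way from step 4, and put
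$$A^q_a=E_\sigma[\sigma_aU_{q\sigma}],\qquad B^r_b=E_\tau[\tau_bU'_{r\tau}].$$
The functions $\sigma\mapsto\sigma_a$ are orthonormal, so Bessel's inequality gives
$$\sum_a\|A^q_af\|^2\le E_\sigma\|U_{q\sigma}f\|^2=\|f\|^2.$$
The same holds for $B$. Thus Lemma 2(b) applies to these operators.

Write $S=S_{q\sigma}\times S'_{r\tau}$. The outputs have the form $F(\omega)$ and $H_{qrab}(S\omega)$, where the function $H_{qrab}$ does not depend on $\sigma$ or $\tau$. In $L^2(\mathbb R^4)=\mathcal H\otimes\mathcal H$, define
$$\psi=F\sqrt\gamma,\qquad \varphi_{qrab}=H_{qrab}\sqrt\gamma,\qquad h=\|\sqrt\gamma-\sqrt{\gamma\circ S}\,\|.$$
Fix all cells and drop the subscripts. A change of variables gives
$$\langle(U\otimes U')\psi,\varphi\rangle=\int F\cdot(H\circ S)\sqrt{\gamma\cdot(\gamma\circ S)},\qquad\|\varphi\|^2=\int(H\circ S)^2\,(\gamma\circ S).$$
By Cauchy–Schwarz, these differ from $E_\omega[FH]$ and $E_\omega[H^2]$ by at most $K^2h$ and $2K^2h$, respectively. Therefore
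$$E_\omega\Gamma\ \ge\ \tfrac12\|\psi\|^2+m^2k^2w_{qrab}\big(\|\varphi\|^2-2\sigma_a\tau_b\langle(U\otimes U')\psi,\varphi\rangle\big)-Lh.$$
The average of the term in parentheses over $\sigma$ and $\tau$ is
$$\|\varphi\|^2-2\langle(A^q_a\otimes B^r_b)\psi,\varphi\rangle\ \ge\ -\|(A^q_a\otimes B^r_b)\psi\|^2 .$$
Now average over $q,r,a,b$. By Lemma 2(b), the terms other than $-Lh$ contribute at least $(\frac12-\mathrm{val}^*)\|\psi\|^2\ge0$. Averaging also over the fractional parts gives $E\Gamma\ge-L\,Eh$.

It remains to bound $h$. Since $e^y\ge1+y$,
$$h^2=2-2E_\omega\, e^{(|\omega|^2-|S\omega|^2)/4}\ \le\ \tfrac12E_\omega\big(|S\omega|^2-|\omega|^2\big).$$
We have $E|\omega|^2=4$ and $E|S\omega-\omega|^2=\delta^2$. Hence $Eh^2\le2\delta+\delta^2/2\le3\delta_0$, and $L\,Eh\le L\sqrt{3\delta_0}=1/8$. □

The converse computes in a register whose unknown initial content cancels out, an idea familiar from Ben-Or and Cleve [2].

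**Lemma 6.** *If $\mathrm{val}^*=1$, then $\mathrm{opt}(\mathcal T)\le-3/8$.*

*Proof.* Fix $0<\varepsilon<1$. Take $\Psi,A^q_a,B^r_b$ from Lemma 2(a) such that $\sum w_{qrab}\,p_{qrab}\ge1-\varepsilon$, where $p_{qrab}=\|A^q_a\Psi B^r_b\|^2$. The matrices $R=\sum_a\sigma_aA^q_a$ and $R'=\sum_b\tau_bB^r_b$ are symmetric and orthogonal. Take $n$ and $g$ from Lemma 3, and let $\Pi$ and $\Pi'$ be the permutations associated with $R$ and $R'$. Then $\Pi$ depends only on $(q,\sigma)$, and $\Pi'$ only on $(r,\tau)$.

For a large integer $M$, define $t:\mathbb R\to\mathbb T^n$ and $s:\mathbb T^n\to[0,1/M]$ by
$$t(z)=(Mz,M^2z,\dots,M^nz)\bmod1,\qquad s(\theta)=\sum_{j=1}^n\lfloor M\theta_j\rfloor M^{-j-1},$$
with $\theta_j$ represented in $[0,1)$. The map $t$ is additive. Modulo one, $M^js(\theta)$ equals $\lfloor M\theta_j\rfloor/M$ plus a number in $[0,1/M]$. So $t(s(\theta))$ is within $1/M$ of $\theta$ in every coordinate. Choose the policies
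$$D_1=s(-\Pi^{-1}t(X')),\quad D_2=s(\Pi\,t(X_1)),\quad D_3=s(-\Pi'^{-1}t(Y')),\quad D_4=s(\Pi'\,t(Y_1)).$$
They cost at most $4\Lambda/M^2$. Up to an error of $2/M$ in each coordinate,
$$t(X_2)\approx t(X')+\Pi\big(t(X)-\Pi^{-1}t(X')\big)=\Pi\,t(X),$$
and likewise $t(Y_2)\approx\Pi'\,t(Y)$.

The law of $t(X)$ has Fourier coefficient $\exp(-2\pi^2(\sum_jv_jM^j)^2)$ at $v\in\mathbb Z^n$. For $v\ne0$ this tends to zero as $M\to\infty$. Hence, given the cells, $(t(X),t(X_2),t(Y),t(Y_2))$ converges in law to $(\theta,\Pi\theta,\theta',\Pi'\theta')$.

Ignore the ranges of the outputs for the moment, and set
$$F=g(t(X))^T\,\Psi\,g(t(Y)),\qquad H=g(t(X_2))^T\,A^q_a\Psi B^r_b\,g(t(Y_2)).$$
Since $g$ is continuous and bounded, their moments given the cells converge as $M\to\infty$. By Lemma 3, the limits of $EF^2$ and $EH^2$ are $1$ and $p_{qrab}$, and the limiting fourth moments are at most $9$. The limit of $E[FH]$ is $\langle A^q_a\Psi B^r_b,\tilde R\Psi\tilde R'^T\rangle$, where $\tilde R$ and $\tilde R'$ are within $\varepsilon$ of $R$ and $R'$ in operator norm. It is therefore within $3\varepsilon$ of
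$$\langle A^q_a\Psi B^r_b,\,R\Psi R'\rangle=\sigma_a\tau_b\,p_{qrab}.$$
Substituting in (3),
$$\lim_{M\to\infty}E\Gamma\ \le\ \tfrac12+\sum w_{qrab}(-p_{qrab}+6\varepsilon)\ \le\ -\tfrac12+(1+6k^2)\varepsilon.$$

Finally, round $F$ and $H$ toward zero into their prescribed range. A value $y$ moves by at most $(1+y^2)/K$. For large $M$ the conditional fourth moments are at most $16$, so each output has $L^2$ norm at most $2$ and moves by at most $5/K$ in $L^2$. Each of $EF^2$, $EH^2$ and $E[FH]$ then changes by at most $20/K$. Thus $E\Gamma$ changes by at most $(\frac12+3k^2)\,20/K\le1/8$. Let $M\to\infty$ and then $\varepsilon\to0$. □

## 6 Reducing Tabular Diagrams To Gaussian Diagrams

We now remove the table without letting the graph depend on its size. For a nonzero rational linear form $\ell$, call $\Phi(\ell(\mathbf G))$ a *feature* and $\mathrm{sign}\,\ell(\mathbf G)$ a *coin*. We pass through four kinds of extended diagram.

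- *Integer:* each output ranges over a set $\{0,\dots,N\}$ with $N\ge1$, and $\Gamma$ is a polynomial in outputs and features.
- *Real:* each output ranges over a closed interval with rational endpoints, and $\Gamma$ is a polynomial in outputs and features.
- *Boolean:* outputs take values $\pm1$, and $\Gamma$ is a polynomial in outputs and coins.
- *Quadratic:* outputs take values $\pm1$, and $\Gamma=Q(1,\mathbf P)-\sum_jP_j\ell_j(\mathbf G)$, with $Q$ a positive semidefinite quadratic form and $\ell_j$ linear forms.

All coefficients are rational. The *format* of a diagram is its graph, together with the number of features or coins and a bound on the degree of $\Gamma$, where these apply.

A *fixed-format reduction* is an algorithm that takes a diagram $\mathcal I$ and a rational $\varepsilon>0$, and returns a diagram $\mathcal I'$ and a rational $c$ with
$$|\mathrm{opt}(\mathcal I')-c-\mathrm{opt}(\mathcal I)|\le\varepsilon,$$
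such that the format of $\mathcal I'$ depends only on the format of $\mathcal I$. These reductions compose.

Below, the constants in $O(\cdot)$ are computable from $\mathcal I$ and from parameters already fixed, and they do not depend on the strategy. A suitable value of each parameter can therefore be computed from $\varepsilon$. Irrational offsets $c$ are computable and are rounded. A new output is *omniscient* if its parents are all current chance and decision variables other than outputs. Under a given strategy, it can compute the value of every other output.

The first transformation stores the table in two integers, using Gödel's coding of sequences [6].

**Transformation 1.** *Take a tabular diagram whose $i$th root has $n_i$ cells. Label the values of each output by $0,1,2,\dots$*

1. *Add omniscient outputs $J_i\in\{0,\dots,n_i-1\}$. Index the $n$ table entries by a mixed-radix number $j\in\{0,\dots,n-1\}$, linear in $\mathbf P$ and $\mathbf J$, with $J_i$ standing for the $i$th cell.*
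2. *After adding a constant, write the entries as $f(j)/M'$ with integers $0\le f(j)\le M$ and $M,M'\ge1$.*
3. *Let $b=(n+M)!$. Find $a\ge1$ with $a\equiv f(j)\pmod{1+(j+1)b}$ for all $j$.*
4. *Add omniscient outputs $V\in\{0,\dots,M\}$ and $W\in\{0,\dots,a\}$. Replace $\Gamma$ by*
$$\frac{V+M\big(a-W(1+(j+1)b)-V\big)^2}{M'}+\lambda\sum_i\big(n_i\Phi(G_i)-\tfrac12-J_i\big)^2 .$$

**Lemma 7.** *For large $\lambda$, Transformation 1 is a fixed-format reduction from tabular to integer diagrams.*

*Proof.* The moduli in step 3 are pairwise coprime, so $a$ exists. They exceed $M$, so the first square vanishes only if $V=f(j)$, and it does vanish for that $V$ and a suitable $W$. A nonzero square is at least one. Hence the minimum of the fraction over $V$ and $W$ is $f(j)/M'$.

The $i$th square in the sum is smallest when $J_i$ is the true cell, and then has mean $1/12$. Let $\eta=M/(2\lambda M')$. If the fractional part of $n_i\Phi(G_i)$ lies in $[\eta,1-\eta]$, any other $J_i$ raises that square by at least $2\eta$. This costs at least $M/M'$, which is the most that a wrong index can gain. So wrong cells help only on an event of probability $O(1/\lambda)$. The optimum thus changes by a known constant, up to $O(1/\lambda)$. The new cost has degree at most four. □

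The second transformation removes the integrality constraints. A real number $P$ is an integer exactly when the equation $V'=2\pi\mathrm iPV$ has a solution with $V(0)=V(1)=1$. We test this equation at two nearby random points. A complex output stands for two real ones.

**Transformation 2.** *Take an integer diagram, and rationals $\rho,h>0$ with $\rho^2+h^2=1$. For each output $P\in\{0,\dots,N\}$ do the following.*

1. *Relax the range of $P$ to $[0,N]$.*
2. *Add roots $T,\tilde T$ and the variable $T'=\rho T+h\tilde T$. Write $x=\Phi(T)$ and $x'=\Phi(T')$.*
3. *Add complex outputs $W$, with parents $\mathrm{pa}(P)\cup\{T\}$, and $W'$, with parents $\mathrm{pa}(P)\cup\{T'\}$. Their real and imaginary parts range over $[-13N,13N]$.*
4. *Write $V=1+x(1-x)W$, and add to $\Gamma$ the penalty*
$$h^{-3}\,\big|W'-V\big(1+2\pi\mathrm iP(x'-x)\big)\big|^2 .$$

*Finally, round the coefficients to rationals so that the cost changes by at most $h$ everywhere.*

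**Lemma 8.** *For small $h$, Transformation 2 is a fixed-format reduction from integer to real diagrams.*

*Proof.* Rational pairs $(\rho,h)$ exist with $h$ arbitrarily small. The final rounding is possible because outputs and features are bounded, and we ignore it from now on. We use the bounds
$$|e^{\mathrm iy}-1-\mathrm iy|\le y^2/2,\qquad E(x'-x)^4\le E(T'-T)^4\le12h^4.\tag{4}$$

Given a strategy with integer outputs, choose $V=e^{2\pi\mathrm iPx}$ and $W'=e^{2\pi\mathrm iPx'}$. This is feasible because
$$|V-1|\le2\pi N\min(x,1-x)\le13N\,x(1-x).$$
By (4), the expected penalty is $O(h)$.

Conversely, take a strategy of the new diagram, and compare it with the old strategy obtained by rounding each $P$ to a nearest integer. If the expected penalty exceeds the oscillation of the old $\Gamma$ on the relaxed ranges, the old strategy is cheaper. So assume that the expected penalty is $O(1)$. Put
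$$u=Ve^{-2\pi\mathrm iPx},\qquad u'=W'e^{-2\pi\mathrm iPx'},\qquad\bar u=E[u\mid\mathrm{pa}(P)].$$
By (4) and the bound on the penalty, $E|u-u'|^2=O(h^3)$. The pair $(T,T')$ is independent of $\mathrm{pa}(P)$. Given $\mathrm{pa}(P)$, the variable $u$ is a function of $T$ and $u'$ is a function of $T'$. Lemma 1(a) now gives $E|u-\bar u|^2=O(h)$.

Let $\eta=h^{1/3}$. We have $u=1+O(\eta)$ when $x\le\eta$, and $u=e^{-2\pi\mathrm iP}+O(\eta)$ when $x\ge1-\eta$. Both events have probability $\eta$ and are independent of $\mathrm{pa}(P)$. Hence
$$E|\bar u-1|^2+E|\bar u-e^{-2\pi\mathrm iP}|^2=O(\eta^2+h/\eta)=O(h^{2/3}).$$
Since $|1-e^{-2\pi\mathrm iP}|\ge4\,\mathrm{dist}(P,\mathbb Z)$, we get $E\,\mathrm{dist}(P,\mathbb Z)=O(h^{1/3})$. The old $\Gamma$ is Lipschitz in the outputs, so rounding raises the cost by $O(h^{1/3})$. The penalties have degree at most ten. □

The third transformation represents a real output as the mean of a random bit.

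**Transformation 3.** *Take a real diagram with degree bound $d$. By affine substitutions, write $\Gamma$ as a polynomial in outputs with range $[-1,1]$ and in centered features $2\Phi(\ell(\mathbf G))-1$.*

1. *For each output $P$ and each $i\le d$, add new roots $T_i,T_i'$, the coin $C_i=\mathrm{sign}(T_i-T'_i)$, and an output $B_i\in\{\pm1\}$ with parents $\mathrm{pa}(P)\cup\{T_i\}$. Call the $B_i$ the copies of $P$.*
2. *For each feature and each $i\le d$, add a new root $T''_i$. Call the coins $\mathrm{sign}(\ell(\mathbf G)-T''_i)$ the copies of the feature.*
3. *In every monomial, replace the $i$th occurrence of each variable by its $i$th copy. Remove the old outputs.*
4. *For each old output, add the penalty $\lambda\sum_{i=2}^d(2-2B_1C_1-2B_iC_i-2B_1B_i)$.*

**Lemma 9.** *For large $\lambda$, Transformation 3 is a fixed-format reduction from real to Boolean diagrams.*

*Proof.* Condition on the old variables. All copies are then independent. A copy of a feature has mean $2\Phi(\ell(\mathbf G))-1$. The mean $p_i$ of $B_i$ is a Borel function of $\mathrm{pa}(P)$. The expectation of each new monomial is the product of the means of its factors.

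The variable $y=2\Phi(T_i)-1$ is uniform on $[-1,1]$, and
$$E[B_iC_i]=E[B_iy]\le E|y+p_i|-p_i^2=(1-p_i^2)/2 .$$
Equality holds for $B_i=\mathrm{sign}(y+p_i)$, which has mean $p_i$. So the $i$th summand of the penalty has expectation at least $(p_1-p_i)^2$, with equality for these threshold policies.

Taking threshold policies with all $p_i=P$ reproduces the cost of any old strategy. Conversely, given a new strategy, set $P=p_1$. This changes the expected polynomial by $O(\sum E|p_1-p_i|)$ and removes a penalty of at least $\lambda\sum E(p_1-p_i)^2$. Since $\lambda z^2-Cz\ge-C^2/(4\lambda)$ for all $z$ and $C$, the cost rises by at most $O(1/\lambda)$. □

The fourth transformation lowers the degree with auxiliary bits.

**Transformation 4.** *Take a Boolean diagram with degree bound $d$. Make $\Gamma$ multilinear, drop its constant term, and let $M$ be the sum of the absolute values of its coefficients.*

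1. *Replace each coin $\mathrm{sign}\,\ell(\mathbf G)$ by an omniscient output $C\in\{\pm1\}$, and add the cost $-\lambda C\ell(\mathbf G)$.*
2. *Process all multilinear monomials of degrees $2,\dots,d$ in order of degree. Write each as the product of a shorter monomial, already represented by a bit $y$, and a bit $y'$. Add omniscient outputs $z,o\in\{\pm1\}$ and the cost $M(y+y'+z-1-2o)^2$. Let $z$ represent the monomial.*
3. *If a monomial has coefficient $c$ in $\Gamma$ and is represented by $z$, replace its term by $\frac12|c|(1+\mathrm{sign}(c)z)^2$.*

**Lemma 10.** *For large $\lambda$, Transformation 4 is a fixed-format reduction from Boolean to quadratic diagrams.*

*Proof.* The term in step 3 equals $|c|+cz$, so these terms sum to a number in $[0,2M]$. The square in step 2 vanishes for some $o$ exactly when $z=yy'$, and a nonzero square is at least $4$. It is thus pointwise optimal to compute all products correctly.

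A wrong coin costs an extra $2\lambda|\ell(\mathbf G)|$ and gains at most $2M$. It helps only when $|\ell(\mathbf G)|<M/\lambda$, which has probability $O(1/\lambda)$. So the optimum changes by the computable constant $M-\lambda\sum_\ell E|\ell(\mathbf G)|$, up to $O(1/\lambda)$. □

It remains to obtain bits from convex quadratic costs. We use the fact that an optimal encoder for a Gaussian channel is free to choose its sign. Let $Z$ be a standard Gaussian variable that is independent of a list $\mathbf K$ of variables. A *switch* $U$ with *source* $Z$ and *key* $\mathbf K$ consists of:

- a decision $U$ with parents $\mathbf K$ and $Z$;
- chance variables $Z+N'$ and $U+N''$, with new standard noises $N'$ and $N''$;
- a decision $U'$ with parents $\mathbf K$ and $Z+N'$, and a decision $U''$ with parents $\mathbf K$ and $U+N''$.

The cost of the switch is $U^2+4(U-U')^2+12(Z-U'')^2$.

**Lemma 11.** *For every Borel function $s$ with values $\pm1$, a switch can attain expected cost $9$ with $U=s(\mathbf K)Z$ and with all three decisions of second moment at most one. Conversely, if its expected cost is $9+\delta$, then $\delta\ge0$ and some such $s$ satisfies $E(U-s(\mathbf K)Z)^2\le3\delta$.*

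*Proof.* The policies $U=sZ$, $U'=s(Z+N')/2$ and $U''=s(U+N'')/2$ cost $1+2+6=9$.

For the converse, condition on $\mathbf K$. Let $u_i$ be the Hermite coefficients of $U$ as a function of $Z$. Put $e=\sum_{i\ge2}u_i^2$ and $v=u_1^2+e$. Lemma 1(a) with $\rho^2=1/2$ gives $E(U-U')^2\ge u_1^2/2+3e/4$. With Lemma 1(b), the conditional cost is at least
$$u_0^2+e+3v+\frac{12}{1+v}=9+u_0^2+e+\frac{3(v-1)^2}{1+v}\ \ge\ 9+u_0^2+e+3(\sqrt v-1)^2 .$$
Let $s=\mathrm{sign}(u_1)$. Since $0\le\sqrt v-|u_1|\le\sqrt e$,
$$E(U-sZ)^2=u_0^2+(|u_1|-1)^2+e\ \le\ u_0^2+2(\sqrt v-1)^2+3e .$$
This is at most three times the conditional excess over $9$. Average over $\mathbf K$. □

Let $\beta=E|Z|=\sqrt{2/\pi}$ and $\kappa=1/(2\beta)$.

**Transformation 5.** *Take a quadratic diagram with outputs $P_1,\dots,P_m$ and roots $G_1,\dots,G_n$. Add unused roots so that $n$ is a positive perfect square. Perturb the forms $\ell_j$ slightly so that the forms $\kappa\ell_j$ are rational.*

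1. *Add a root $Z$ and the variable $G_0=(G_1+\dots+G_n)/\sqrt n$.*
2. *Replace each $P_j$ by a switch $U_j$ with source $Z$ and key $\mathrm{pa}(P_j)$. Add a switch $U_0$ with source $Z$ and key $G_0$.*
3. *For $i=0,\dots,n$, add a switch $W_i$ with source $G_i$ and key $Z$.*
4. *Replace $\Gamma$ by*
$$Q(Z,U_1,\dots,U_m)+\sum_{j=1}^m\big(U_j-\kappa\ell_j(W_1,\dots,W_n)\big)^2+\lambda\Big[\Big(W_0-\sum_{i=1}^n\frac{W_i}{\sqrt n}\Big)^2+(U_0-W_0)^2\Big].\tag{5}$$
5. *Multiply the cost of every switch by $\mu$, and add the cost $\nu D^2$ for every new decision $D$.*

**Lemma 12.** *For large $\lambda$, then large $\mu$ and small $\nu>0$, Transformation 5 is a fixed-format reduction from quadratic to Gaussian diagrams.*

*Proof.* The result is a Gaussian diagram, and its graph depends only on the old graph. Perturbing each $\ell_j$ by $\Delta_j$ changes every cost by at most $\sum_jE|\Delta_j(\mathbf G)|$, which can be made as small as we wish. The terms $\nu D^2$ are nonnegative, and add $O(\nu)$ to the strategies used for the upper bound below. We ignore both effects.

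Call a strategy *ideal* if every switch is operated as in the first part of Lemma 11. In an ideal strategy
$$U_j=P_jZ\ \ (j\ge1),\qquad U_0=s(G_0)Z,\qquad W_i=s_i(Z)G_i,$$
where $P_j$ is a policy for the old output and $s,s_i$ take values $\pm1$.

We first show that ideal strategies are nearly optimal. Take a strategy whose unweighted switch costs exceed their minimum by $\delta$ in total. Let $\xi$ be the vector formed by $Z$, the $U_j$ and the $W_i$. No key or source descends from a switch. So Lemma 11 gives an ideal strategy with the same policies for the old decisions and with $E|\xi-\xi^\circ|^2\le3\delta$, where $\xi^\circ$ is its vector. Expression (5) equals $|A\xi|^2$ for some matrix $A$, and every coordinate of $\xi^\circ$ has second moment one. By convexity and Cauchy–Schwarz,
$$E|A\xi|^2\ge E|A\xi^\circ|^2-O(\sqrt\delta),$$
with a constant independent of $\mu$. Passing to the ideal strategy therefore raises the cost by at most $O(\sqrt\delta)-\mu\delta\le O(1/\mu)$.

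Now evaluate an ideal strategy, writing $z_i=E[s_i(Z)Z]\in[-\beta,\beta]$. The root $Z$ is independent of all old variables. Hence the first two terms of (5) have expectation
$$E\,Q(1,\mathbf P)+\sum_j\big(1+\kappa^2|\ell_j|^2\big)-\sum_{j}\sum_{i=1}^n\frac{z_i}{\beta}\,\ell_{ji}\,E[P_jG_i],\tag{6}$$
where $\ell_{ji}$ are the coefficients of $\ell_j$. The bracket in (5) has expectation
$$\frac1n\sum_{i=1}^nE\big(s_0(Z)-s_i(Z)\big)^2+2-2z_0\,E[s(G_0)G_0]\ \ge\ 2-2\beta^2+e,$$
where
$$e=\frac1n\sum_{i=1}^n(z_0-z_i)^2+2\beta(\beta-|z_0|)\in[0,4].$$

If $s$ and all $s_i$ are the sign function, then $z_i=\beta$ and the bracket has expectation $2-2\beta^2$. The cost then equals that of the corresponding old strategy plus the computable constant
$$c=\sum_j(1+\kappa^2|\ell_j|^2)+\lambda(2-2\beta^2)+9\mu(m+n+2).$$
This proves the upper bound on the new optimum.

For a general ideal strategy, let $\zeta=\mathrm{sign}(z_0)$. Then $|z_i-\zeta\beta|=O(\sqrt e)$ for all $i$. By (6), the cost minus $c$ is at least the cost of the old strategy under $\Gamma(\zeta\mathbf G,\mathbf P)$, plus $\lambda e-O(\sqrt e)$. The last quantity is at least $-O(1/\lambda)$.

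Finally, the old optimum is the same for both values of $\zeta$. To see this, replace each policy $f$ of a non-output decision by $y\mapsto-f(-y)$, and each policy $f$ of an output by $y\mapsto f(-y)$. Negate all noises, which preserves their law. Every non-output variable is negated, while the outputs and the quadratic costs are unchanged. This proves the lower bound. □

Composing Lemmas 7–10 and 12 shows that quadratic costs on a fixed graph can imitate any table.

**Theorem 2.** *There is a fixed-format reduction from tabular diagrams to Gaussian diagrams. If all non-output decisions of the input are charged, then all decisions of the result are charged.*

We can now prove the main result.

**Theorem 3.** *There are a fixed DAG $\mathcal G$ and an algorithm that maps each Turing machine to a rational $r$ and a Gaussian influence diagram $\mathcal I$ on $\mathcal G$, with all decisions charged, such that*

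- *$\mathsf{MEU}(\mathcal I)\ge r+1$ if the machine halts on the empty input, and*
- *$\mathsf{MEU}(\mathcal I)\le r-1$ otherwise.*

*Proof.* Compute the game of Theorem 1 and its tabular diagram $\mathcal T$. Apply Theorem 2 with $\varepsilon=1/16$ to obtain a Gaussian diagram and an offset $c$. By Remark 1, the graph of this diagram does not depend on the machine. By Lemma 6, its optimum is at most $c-5/16$ if the machine halts. By Lemma 5, it is at least $c-3/16$ otherwise. Multiply all costs by $16$ and take $r=4-16c$. □

**Corollary 1.** *The following hold for Gaussian diagrams on $\mathcal G$ with all decisions charged.*

1. *Deciding whether $\mathsf{MEU}>r$ is complete for the recursively enumerable sets.*
2. *No algorithm approximates the MEU within a fixed additive error, or within a relative error given as input.*
3. *No computable function of the input bounds the description length of a simple strategy whose expected utility is within one of the MEU.*

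*Proof.* Hardness in item 1 is Theorem 3, and membership follows by enumerating simple strategies (Lemma 4). For item 2, scaling the costs makes the gap in Theorem 3 exceed any given constant. A relative approximation would give an additive one, since the all-zero strategy yields a computable bound on $|\mathsf{MEU}|$. A bound as in item 3 would let us approximate the MEU by evaluating finitely many strategies. □

**Corollary 2.** *No algorithm approximates Gaussian MEU within a fixed additive error, even if it may solve arbitrarily many instances of Gaussian MAP, discrete MAP and discrete MEU.*

*Proof.* These three problems are computable, so the claim follows from Corollary 1. □

## 7 Conclusions

The equivalence between MAP and MEU does not extend from discrete to Gaussian models. Gaussian MAP is a problem of linear algebra, whereas Gaussian MEU without perfect recall is as hard as the halting problem. Since the graph is fixed, bounding the treewidth, the in-degree, the horizon or the number of decisions by an arbitrary constant does not restore computability. Piecewise linear strategies do approach the optimum, but no algorithm can tell in general when they have come close.

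The construction has three limitations. First, the graph $\mathcal G$ is very large, and we do not know the least number of decisions for which the problem becomes uncomputable. Second, Lemma 6 needs the sums $X_1,X_2,Y_1,Y_2$ to be observed exactly, so the proof does not cover diagrams in which every chance variable has positive conditional variance. Third, the penalties make the gap tiny relative to the optimal cost. We have therefore excluded approximation schemes, but not approximation within some fixed factor. Whether such a factor can be achieved on every fixed graph remains open.
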